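# Higher-order multiplicative bias correction in high dimensions: sharp sample size for Hölder densities under a zero-free condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

In fixed dimension, the additive and the Terrell–Scott (TS) type bias corrections of a kernel density estimator converge at the same rate. We show that they can differ exponentially when the dimension $d$ grows. We consider positive densities on $[0,1]^d$ whose logarithm is $\alpha$-Hölder in each coordinate, $0<\alpha\le1$. The coordinates are assumed weakly dependent, in the sense that certain generating polynomials have no zeros in a fixed bounded, convex, symmetric complex neighbourhood $D$ of $[0,1]$. For a fixed relative error at any given point, the minimax sample size is
$$\exp\{(1+o(1))(1+1/\alpha)(\log d)^2/\log R\},$$
where $R>1$ is determined by the conformal map of $D$. This exponent is attained by a TS-type estimator of order $p\sim\log d/\log R$, which uses beta kernels mixed with the uniform density and is tuned to the class. A median of such estimators attains the same exponent uniformly over the cube. In contrast, every linear estimator, including additive corrections of any order with nonrandom tuning, needs exponentially many observations.

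Keywords: nonparametric density estimation; asymmetric kernel; higher-order bias correction; curse of dimensionality; minimax lower bound

MSC: 62G07; 62G20; 62C20

## 1. Introduction

The bias of a kernel density estimator (KDE) can be reduced by computing it at several smoothing parameters and extrapolating to zero. Schucany and Sommers (1977) extrapolated the estimator itself, and Terrell and Scott (1980) extrapolated its logarithm. Such corrections were later applied to asymmetric KDEs, like the beta KDE of Chen (1999); see Hirukawa (2010) and Funke and Kawka (2015). Igarashi and Kakizawa (2019) studied the additive and TS-type corrections of an arbitrary order $p$,
$$\sum_{k=1}^p c_k(\boldsymbol a)\widehat f_{\beta/a_k}(x)\quad\text{and}\quad\prod_{k=1}^p\{\widehat f_{\beta/a_k}(x)\}^{c_k(\boldsymbol a)},\qquad c_k(\boldsymbol a)=\prod_{l\ne k}\frac{a_k}{a_k-a_l},\tag{1}$$
with a small regularizing constant in the product. They showed that the two have the same rate and the same leading variance, and they outlined a multivariate version. This leaves open whether the multiplicative form has any essential advantage besides positivity.

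The question is most pressing in high dimensions, where smoothness alone gives consistency only if $d$ grows very slowly with the sample size $n$ (McDonald (2017)). Biroli and Mézard (2024) analysed the uncorrected KDE when $n$ is exponential in $d$. Faster rates are known for estimators built around a specified structure, such as forests (Liu et al. (2011)), simplified vines (Nagler and Czado (2016)), and Markov random fields (Brustle et al. (2019), Vandermeulen et al. (2024a,b)). For example, Vandermeulen et al. (2024b) obtained the $L_1$ rate $n^{-1/(2+r)}$, up to logarithms, for positive Lipschitz densities on a given graph with largest clique of size $r$. Bounds of this kind give no gain if interactions of all orders are present, however weak they are.

In this paper we prove that a TS-type correction of growing order needs only quasi-polynomially many observations, without fitting any dependence structure. We assume that $\log f$ is $\alpha$-Hölder in each coordinate, $0<\alpha\le1$, and that $f$ satisfies a zero-free condition modelled on the complete analyticity of Dobrushin and Shlosman (1987). The kernel is mixed with the uniform density. Our main result is that this estimator has the minimax sample size for relative error, including the leading constant in the exponent. We also prove that no linear estimator avoids the curse of dimensionality on the same class.

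The idea of recovering the logarithm of a zero-free polynomial from its behaviour near the origin is due to Barvinok (2016), who used it to compute partition functions of known models. See also Patel and Regts (2017), and Bresler et al. (2018) for the use of zero-freeness in inference with latent variables. Our upper bound identifies the TS-type correction as a statistical form of this idea. The sharp exponent requires, in addition, a relative variance bound and a matching construction of least favourable densities.

Section 2 gives the assumptions and the estimator, and Section 3 states the results. Section 4 verifies the assumptions for the beta kernel, hidden Markov chains, and weakly interacting Gibbs densities. Section 5 discusses the scope of the results. All theorems are proved in the Appendix.

**Notation** We write $\boldsymbol x=(x_1,\dots,x_d)$ and $U_\sigma=\{z\in\mathbb C:\operatorname{dist}(z,[0,1])<\sigma\}$. The total variation distance is $TV(f,g)=\frac12\int|f-g|$. The letters $C$ and $c$ denote positive constants that depend only on $(D,\alpha,L,C_K)$ below and may change from line to line. They never depend on $d$, $n$, $p$, $h$, or $\boldsymbol x$.

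## 2. Preliminaries

Let $\boldsymbol X_i=(X_{i1},\dots,X_{id})$, $i=1,\dots,n$, be independent with density $f$ on $[0,1]^d$.

### 2.1. Assumptions

Fix $\alpha\in(0,1]$, $L>0$, and a bounded open convex set $D\subset\mathbb C$ that contains $[0,1]$ and is symmetric about the real axis.

**A1.** For $h\in(0,1]$ and $x\in[0,1]$, $K_h(\cdot;x)$ is a density on $[0,1]$ such that, for a constant $C_K\ge1$,
$$\sup_sK_h(s;x)\le C_K/h,\qquad\int_0^1|s-x|K_h(s;x)ds\le C_Kh.$$

**A2.** $f$ is positive, and $|\log f(\boldsymbol s)-\log f(\boldsymbol x)|\le L\sum_{j=1}^d|s_j-x_j|^\alpha$ on $[0,1]^d$.

**A3.** For all densities $g_1,\dots,g_d$ on $[0,1]$, the polynomial
$$M_{\boldsymbol g}(z)=E\Big[\prod_{j=1}^d\{1-z+zg_j(X_{1j})\}\Big]$$
has no zero in $D$.

Let $\mathcal F_d$ be the class of densities satisfying A2 and A3. Let $\varphi$ map $D$ conformally onto the unit disc, with $\varphi(0)=0$ and $\varphi'(0)>0$. By symmetry, $\varphi$ is real and increasing on $D\cap\mathbb R$. We put
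$$R=1/\varphi(1)>1.$$
If $D$ is a disc centred at the origin, then $R$ is its radius.

**Remark 1** Assumption A3 has a real-variable meaning. By Lemma A.1(i), it implies
$$|(d/dz)^r\log M_{\boldsymbol g}(z)|\le d\,r!\,C^r,\qquad z\in[0,1],\ r\ge1.$$
Conversely, these bounds continue $\log M_{\boldsymbol g}$ analytically to $U_{1/C}$, and so imply A3 with $D=U_{1/C}$. The mean of the KDE below is such a polynomial $M_{\boldsymbol g}$. Thus A3 says that its logarithmic bias expansion has coefficients growing at most linearly in $d$, as for independent coordinates.

### 2.2. Estimator and error criterion

For $b\in[0,1]$, let $z(b)=\varphi^{-1}((1-b)/R)$, so that $z(0)=1$ and $z(1)=0$. Define
$$\widehat f_b(\boldsymbol x)=\frac1n\sum_{i=1}^n\prod_{j=1}^d\{1-z(b)+z(b)K_h(X_{ij};x_j)\}.$$
Each factor mixes $K_h$ with the uniform density, as in the discrete kernel of Aitchison and Aitken (1976). The value $b=0$ gives the ordinary product KDE, and $b=1$ gives the constant $1$. We apply the TS-type correction (1) to the smoothing parameter $b$, with
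$$\frac1{a_k}=b_k=1-\frac{(k-1)\tau}{p},\quad k=1,\dots,p,\qquad\tau=\frac12\sqrt{\frac hd}.$$
The resulting estimator is
$$\widehat f_{TS}(\boldsymbol x)=\prod_{k=1}^p\{\widehat f_{b_k}(\boldsymbol x)\}^{c_k(\boldsymbol a)}.\tag{2}$$
Its factors are positive, and all of them are heavily oversmoothed. Given the nodes and weights, one evaluation takes $O(npd)$ operations.

Since $f(\boldsymbol x)$ can be exponentially large or small in $d$, we measure relative error. An estimator $\widehat f$ is *$\varepsilon$-accurate at $\boldsymbol x$* if
$$\inf_{f\in\mathcal F_d}P_f\big[e^{-\varepsilon}\le\widehat f(\boldsymbol x)/f(\boldsymbol x)\le e^{\varepsilon}\big]\ge0.95.$$
Let $n^*(d,\varepsilon;\boldsymbol x)$ be the least $n$ for which such an estimator exists. Throughout, we write
$$T=\log\frac d\varepsilon,\qquad\Lambda=\frac T{\log R}\Big(\log d+\frac T\alpha\Big).$$

## 3. TS-type and additive bias corrections in high dimensions

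### 3.1. Upper bound for TS-type estimator

**Theorem 1** *Suppose that Assumptions A1–A3 hold.*

(i) *For all $n,d,p\in\mathbb N$, $h\in(0,1]$, and $\boldsymbol x\in[0,1]^d$,*
$$\big(E[\{\log\widehat f_{TS}(\boldsymbol x)-\log f(\boldsymbol x)\}^2]\big)^{1/2}\le Cd\Big\{h^\alpha+R^{-p}+n^{-1/2}\Big(\frac{120d}h\Big)^{p/2}\Big\}.$$

(ii) *There are constants $C_0\ge1$ and $C$ with the following property. If $T\ge1$,*
$$h=(e^{-T}/C_0)^{1/\alpha},\qquad p=\lceil(T+\log C_0)/\log R\rceil,$$
*and $\log n\ge(1+C/T)\Lambda$, then $\widehat f_{TS}$ is $\varepsilon$-accurate at every $\boldsymbol x\in[0,1]^d$.*

### 3.2. Lower bound for all estimators

**Theorem 2** *For every $\gamma>0$ there are $T_0,\kappa_0>0$, depending only on $(\gamma,D,\alpha,L)$, such that*
$$\log n^*(d,\varepsilon;\boldsymbol x)\ge(1-\gamma)\Lambda$$
*whenever $T_0\le T\le\kappa_0d$ and $\boldsymbol x\in[0,1]^d$.*

Theorems 1 and 2 together give the main result. If $T\to\infty$ and $T/d\to0$, then, uniformly in $\boldsymbol x$,
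$$\log n^*(d,\varepsilon;\boldsymbol x)=(1+o(1))\frac{\log(d/\varepsilon)}{\log R}\Big\{\log d+\frac1\alpha\log\frac d\varepsilon\Big\},\tag{3}$$
and the estimator (2) attains this exponent. For fixed $\varepsilon$, the right side is asymptotic to $(1+1/\alpha)(\log d)^2/\log R$. In other words, $n$ observations suffice up to the dimension
$$d=\exp\Big[(1+o(1))\Big\{\frac{\alpha\log R}{1+\alpha}\log n\Big\}^{1/2}\Big],$$
and no estimator can improve the constant in this expression.

### 3.3. Lower bound for additive estimators

An estimator is *linear* if $\widehat f(\boldsymbol x)=n^{-1}\sum_iW(\boldsymbol X_i)$ for a nonrandom real Borel function $W$, which may depend on $n$, $d$, and $\boldsymbol x$. This covers the additive correction in (1), with any kernel and any nonrandom choice of $p$, $\boldsymbol a$, and $\beta$.

**Theorem 3** *There is $c>0$ such that, for all $d$, $\varepsilon>0$, and $\boldsymbol x$, a linear estimator (or its positive part) can be $\varepsilon$-accurate at $\boldsymbol x$ only if*
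$$n\ge\tfrac13e^{cd-2\varepsilon}.$$
*This remains true if accuracy is required only for the real-analytic product densities in $\mathcal F_d$.*

For fixed $\varepsilon$, linear estimators are therefore confined to $d=O(\log n)$. Now let $\varepsilon=\delta d$ with a small fixed $\delta>0$, which amounts to estimating $d^{-1}\log f(\boldsymbol x)$ within $\delta$. Then (2) needs polynomially many observations, while linear estimators still need exponentially many.

### 3.4. Uniform error and total variation

**Theorem 4** (i) *Suppose that Assumption A1 holds, $T\ge1$, and $\log n\ge(1+C/T)\Lambda$ for a sufficiently large $C$. Then a normalized median of estimators (2) over subsamples, defined in Appendix A.5, is a density $\widetilde f$ satisfying*
$$\inf_{f\in\mathcal F_d}P_f\Big[\sup_{\boldsymbol x}|\log\widetilde f(\boldsymbol x)-\log f(\boldsymbol x)|\le\varepsilon\Big]\ge0.95.$$

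(ii) *There are constants $T_1,c>0$ with the following property. If $\varepsilon\le1/4$ and $T_1\le T\le d$, then any estimator with $\inf_{f\in\mathcal F_d}P_f[TV(\widehat f,f)\le\varepsilon]\ge0.95$ requires $\log n\ge cT^2$. This remains true if $\mathcal F_d$ is restricted to the Gibbs densities of Proposition 5(ii) with $m=d$ and all $V_j=0$.*

Thus (3) also holds for the uniform relative error. On the event in (i), both $TV(\widetilde f,f)$ and $\int f\log(f/\widetilde f)$ are at most $\varepsilon$. In the range of (ii) we have $\Lambda\le CT^2$, so $\widetilde f$ is also optimal in total variation, up to a constant factor in the exponent.

## 4. Examples

Call a bounded Borel function $F$ on $[0,1]^m$ *$\eta$-stable* if $\int F\,d\nu_1\cdots d\nu_m\ne0$ whenever each complex measure $\nu_j$ is within $\eta$ of a probability measure in total variation norm.

If a density on $[0,1]^m$ is $\eta$-stable, then its marginal on any $d$ coordinates, in any order, satisfies A3 with $D=U_{\eta/2}$. To see this, use Lebesgue measure for the unobserved coordinates, and note that $1-z+zg_j$ is within $2|z-t|$ in $L_1$ of the density $1-t+tg_j$ for $t\in[0,1]$. Assumption A2 also passes to marginals.

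**Proposition 5** *For every $\Gamma\ge1$ there is $\eta>0$ such that the following functions are $\eta$-stable for all $m$.*

(i) *$F(\boldsymbol s)=\prod_{j=1}^{m-1}\psi_j(s_j,s_{j+1})$, where $1\le\psi_j\le\Gamma$.*

(ii) *$F(\boldsymbol s)=\exp\{\sum_jV_j(s_j)+\sum_{|A|\ge2}V_A(\boldsymbol s_A)\}$, where $A$ ranges over subsets of $\{1,\dots,m\}$, $\|V_j\|_\infty\le\Gamma$, and*
$$\max_j\sum_{A\ni j,\ |A|\ge2}8^{|A|}\|e^{V_A}-1\|_\infty\le1.$$

**Example 1** (Hidden Markov chains) Part (i) covers Markov chains whose initial and transition densities are uniformly bounded above and away from zero. The chain need not be stationary, and $\Gamma$ need not be close to one.

Suppose that the states are observed through independent noise with densities $e_j(y|s_j)\in[1/\Gamma,\Gamma]$. Integrating against $\nu_j(dy)$ amounts to integrating the hidden state against $\{\int e_j(y|s)\nu_j(dy)\}ds$. Normalizing this measure shows that the observed density is $(\eta/\Gamma^2)$-stable. It satisfies A2 if each $\log e_j(\cdot|s)$ is $\alpha$-Hölder with constant $L$.

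**Example 2** (Gibbs densities) Part (ii) allows weak interactions of all orders, a complete dependence graph, and any number $m-d$ of hidden variables. Assumption A2 holds if $\log F$ is $\alpha$-Hölder with constant $L$ in each observed coordinate. The estimator (2) does not use the interaction structure.

**Example 3** (Beta kernel) Let $\psi(x)=x(1-x)$. The beta density with parameters $x/\beta+1$ and $(1-x)/\beta+1$, $\beta\le1$, is bounded by $C\min\{\beta^{-1},(\beta\psi(x))^{-1/2}\}$. Its second moment about $x$ is at most $C\{\beta\psi(x)+\beta^2\}$; see Igarashi and Kakizawa (2019, Example 6).

Take $\beta=h^2/\{\psi(x)+h\}$. Then $\beta\le h$ and $\beta\psi(x)\le h^2$. Moreover, either $\beta\ge h/2$ or $\beta\psi(x)\ge h^2/2$. Hence A1 holds, including at the boundary.

## 5. Concluding remarks

### 5.1. Other supports

The ratio $\widehat f/f$ is unchanged by a fixed smooth change of variables in each coordinate. The results therefore transfer to $[0,\infty)^d$ and to mixed supports, for the class of densities whose transforms belong to $\mathcal F_d$.

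### 5.2. Scope

The tuning uses $(D,\alpha,L)$. A smaller $D$, a smaller $\alpha$, or a larger $L$ may be used safely, and this changes only the constants in the exponent. For thin domains, $R$ is very close to one, so the results describe orders of growth and make no claim about moderate samples. For narrower models such as forests, the specialized methods cited in Section 1 need fewer observations.

We have not determined the sharp constant for $\alpha>1$ or for total variation loss. Nor do we prove an upper bound for the beta kernel without the uniform component.

## Appendix A.1. Preliminary results

Fix $0<r_0<1<r_1$ such that $\{|z|<r_0\}\subset D\subset\{|z|<r_1\}$. Write $c_k=c_k(\boldsymbol a)=\prod_{l\ne k}b_l/(b_l-b_k)$ and $z_k=z(b_k)$. The $c_k$ are the Lagrange weights for evaluation at $b=0$.

**Lemma A.1** *Let $f\in\mathcal F_d$, and let $\ell=\log M_{\boldsymbol g}$ with $\ell(0)=0$.*

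(i) *For $z\in[0,1]$, $|\ell(z)|\le Cd$ and $|\ell^{(r)}(z)|\le d\,r!\,C^r$, $r\ge1$.*

(ii) *$|\ell(1)-\sum_kc_k\ell(z_k)|\le2\pi d\,R^{-p}/(1-R^{-1})$.*

**Proof** Write $M_{\boldsymbol g}(z)=\prod_i(1-z/\zeta_i)$, with at most $d$ factors and $\zeta_i\notin D$. For $z\in D$, no factor lies in $(-\infty,0]$, since otherwise $\zeta_i$ would lie on the segment from $0$ to $z$. Summing principal logarithms gives $|\operatorname{Im}\ell|\le\pi d$ on $D$.

Let $G(w)=\ell(\varphi^{-1}(w))=\sum_{m\ge1}G_mw^m$. For $0<r<1$,
$$|G_m|r^m=\frac1\pi\Big|\int_0^{2\pi}\operatorname{Im}G(re^{it})e^{-imt}dt\Big|,$$
so $|G_m|\le2\pi d$. Hence $|\ell|\le Cd$ on a fixed neighbourhood of $[0,1]$, and Cauchy's estimate gives (i).

Put $w_*=1/R$ and $w_k=(1-b_k)/R\in[0,w_*)$. The error in (ii) is the modulus of
$$G[w_1,\dots,w_p,w_*]\prod_k(w_*-w_k),$$
where the brackets denote a divided difference. At these nodes, the divided differences of the monomials $w^m$ are nonnegative. Their sum is the divided difference of $1/(1-w)$, which equals $\{(1-w_*)\prod_k(1-w_k)\}^{-1}$. Since $(w_*-w_k)/(1-w_k)\le w_*$, (ii) follows. □

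**Lemma A.2** *Suppose that A1–A3 hold, and take $g_j=K_h(\cdot;x_j)$. Then*
$$E[\{\log\widehat f_{b_k}(\boldsymbol x)-\ell(z_k)\}^2]\le Cd^2/n,\qquad k=1,\dots,p.$$

**Proof** Write $z=z_k$ and $B=C_K/h\ge1$. Schwarz's lemma for $\varphi^{-1}/r_1$ gives $z\le r_1\tau$, so $dz^2B\le C$. Since $g_j^2\le Bg_j$,
$$(1-z+zg_j)^2\le\lambda(1-z'+z'g_j),\qquad\lambda=1+z^2(B-1),\quad z'=1-\frac{(1-z)^2}\lambda\in[0,1].$$
Here $z'-2z=(1-z)^2(1-1/\lambda)-z^2$, so $|z'-2z|\le\min(1,z^2B)$. Taylor's formula at zero and Lemma A.1(i) give
$$|\ell(z')-2\ell(z)|\le Cd\{|z'-2z|+z'^2+z^2\}\le Cdz^2B.$$
Therefore $Y=\widehat f_{b_k}(\boldsymbol x)/M_{\boldsymbol g}(z)$, which has mean one, satisfies
$$nE[(Y-1)^2]\le\lambda^de^{\ell(z')-2\ell(z)}\le e^{Cdz^2B}\le C.$$

Also, $z\le z(1/2)<1$, so $Y\ge(1-z)^de^{-\ell(z)}\ge e^{-Cd}$. For $t\ge0$ and $y\ge e^{-t}$ we have $|\log y|\le(1+t)|y-1|$. Applying this to $Y$ proves the lemma. □

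## Appendix A.2. TS-type estimator

**Proof of Theorem 1** (i) Take $g_j=K_h(\cdot;x_j)$. By Jensen's inequality, $\int|s-x_j|^\alpha g_j(s)ds\le(C_Kh)^\alpha$. By A2,
$$\prod_j\int e^{-L|s-x_j|^\alpha}g_j(s)ds\le\frac{M_{\boldsymbol g}(1)}{f(\boldsymbol x)}\le\prod_j\int e^{L|s-x_j|^\alpha}g_j(s)ds.$$
Use Jensen's inequality on the left, and $e^{Ly}\le1+(e^L-1)y$, $y\in[0,1]$, on the right. This gives $|\ell(1)-\log f(\boldsymbol x)|\le Cdh^\alpha$.

The nodes $b_k\in(0,1]$ have spacing $\tau/p$, so
$$\sum_k|c_k|\le\sum_k\frac{(p/\tau)^{p-1}}{(k-1)!(p-k)!}=\frac{(2p/\tau)^{p-1}}{(p-1)!}\le\Big(\frac{2e}\tau\Big)^p\le\Big(\frac{120d}h\Big)^{p/2}.$$
Decompose $\log\widehat f_{TS}(\boldsymbol x)-\log f(\boldsymbol x)$ as
$$\sum_kc_k\{\log\widehat f_{b_k}(\boldsymbol x)-\ell(z_k)\}+\Big\{\sum_kc_k\ell(z_k)-\ell(1)\Big\}+\{\ell(1)-\log f(\boldsymbol x)\}.$$
Minkowski's inequality and Lemmas A.1 and A.2 give (i).

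(ii) If $n\ge C_0^2e^{2T}(120d/h)^p$, the bound in (i) is at most $3C\varepsilon/C_0$. This is at most $\varepsilon/5$ for large $C_0$, and Markov's inequality gives $\varepsilon$-accuracy. The logarithm of this sample size is $\Lambda+O(\log d+T)$, and $\log d+T\le C\Lambda/T$. □

## Appendix A.3. Minimax lower bound

The *polarization* of a polynomial $P(z)=\sum_rP_rz^r$ of degree at most $d$ is
$$F(\boldsymbol u)=\sum_rP_r\binom dr^{-1}\sum_{|S|=r}\prod_{j\in S}u_j,\qquad S\subset\{1,\dots,d\}.\tag{A.1}$$
It is the unique symmetric polynomial, affine in each $u_j$, with $F(z,\dots,z)=P(z)$.

The Grace–Walsh–Szegő theorem transfers zero-freeness from $P$ to $F$ on discs and half-planes. The next lemma is a version for convex sets when the degree is a small fraction of $d$. It is related to the quantitative Gauss–Lucas theorem of Ravichandran (2020), and its proof is an induction of the kind used for permanents in Barvinok (2016).

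**Lemma A.3** *Let $U\subset\mathbb C$ be bounded and convex, $\sigma>0$, and $A\ge1+\operatorname{diam}(U)/\sigma$. Suppose that $P(0)=1$, that $P$ has degree $m\le d/(10A^2)$, and that all zeros of $P$ have distance at least $\sigma$ from $U$. Then $F$ has no zero in $U^d$.*

**Proof** We may assume $m\ge1$. Write $P(z)=\prod_{i=1}^m(1-z/\zeta_i)$. For $\boldsymbol u\in U^d$, let $\bar u=d^{-1}\sum_ju_j\in U$ and $y_{ij}=(\zeta_i-u_j)/(\zeta_i-\bar u)$. Then $|y_{ij}|\le A$ and $\sum_jy_{ij}=d$.

For $I\subset\{1,\dots,m\}$ and $J\subset\{1,\dots,d\}$, let
$$Z(I,J)=\sum_{\iota}\prod_{i\in I}y_{i\iota(i)},$$
summed over injections $\iota:I\to J$, with $Z(\emptyset,J)=1$. By uniqueness of the polarization,
$$F(\boldsymbol u)=P(\bar u)\frac{(d-m)!}{d!}Z(\{1,\dots,m\},\{1,\dots,d\}).$$
It suffices to prove that
$$|Z(I,J)|\ge\frac d2|Z(I\setminus\{i\},J)|>0\quad\text{if }i\in I\text{ and }|I|+d-|J|\le m.$$

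We use induction on $|I|$. Put $I'=I\setminus\{i\}$. For $j\in J$,
$$Z(I',J)=Z(I',J\setminus\{j\})+\sum_{l\in I'}y_{lj}Z(I'\setminus\{l\},J\setminus\{j\})=(1+t_j)Z(I',J\setminus\{j\}).$$
The induction hypothesis gives $Z(I',J)\ne0$ and $|t_j|\le2Am/d\le1/2$. Summing over the image of $i$ yields
$$\frac{Z(I,J)}{Z(I',J)}=\sum_{j\in J}\frac{y_{ij}}{1+t_j}.$$
This differs from $d$ by at most $Am+dA(4Am/d)\le5A^2m\le d/2$, which completes the induction. □

**Proof of Theorem 2** We construct $f_1\in\mathcal F_d$ that differs from the uniform density at $\boldsymbol x$, but is very close to it in $\chi^2$ divergence. Fix $0<\delta<\min(1,\log R)$, and put $\rho_\pm=e^{\pm\delta}/R<1$.

*Step 1: a polynomial substitute for $\varphi$.* There are $\sigma>0$ and a real polynomial $q$, of degree $m_0\ge1$, such that
$$q(0)=0,\qquad q(1)\ge\rho_-,\qquad|q|\le\rho_+\text{ on }U_{2\sigma},\qquad|q(z)|\le1\text{ if }\operatorname{dist}(z,D)<\sigma.$$
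Indeed, choose $t\in(0,1)$ with $\varphi(t)>\rho_-$. By convexity, $t\overline D\subset D$. Thus $\varphi(tz)$ is holomorphic near $\overline D$, has maximum modulus less than $1$ on $\overline D$, and has modulus at most $1/R$ on $[0,1]$. By Runge's theorem, it is a uniform limit of polynomials on $\overline D$. Taking real parts of the coefficients and removing the constant term preserves the convergence. The strict inequalities then extend to small neighbourhoods.

*Step 2: zero-freeness and a derivative bound.* Let $A=1+\max\{\operatorname{diam}D,\operatorname{diam}U_\sigma\}/\sigma$ and $\kappa_1=1/(10A^2m_0)$. Define
$$k=\Big\lfloor\frac{(1-\delta)T}{\log R+\delta}\Big\rfloor,\qquad N=\Big\lfloor\frac{\kappa_1d}k\Big\rfloor,\qquad m=Nkm_0\le\frac d{10A^2}.$$
For large $T_0$ and $\kappa_0=\kappa_1\log R$, we have $k\ge2$ and $N\ge\max\{1,\kappa_1d/(2k)\}$.

For $\theta\in\mathbb C$, let $F_\theta$ be the polarization of $\{1+\theta q(z)^k\}^N$. Lemma A.3 shows that
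$$F_{1/2}\ne0\text{ on }D^d,\qquad F_\theta\ne0\text{ on }U_\sigma^d\text{ if }|\theta|<\rho_+^{-k}.\tag{A.2}$$
Let $\boldsymbol u\in[-\sigma/2,1]^d$ and $|\theta|<\rho_+^{-k}$. The function $F_\theta$ is affine in $u_j$, and stays nonzero when $u_j$ moves by less than $\sigma/2$. Hence $|\partial_jF_\theta(\boldsymbol u)/F_\theta(\boldsymbol u)|\le2/\sigma$. This ratio is holomorphic in $\theta$ and vanishes at $\theta=0$. By Schwarz's lemma,
$$|\partial_j\log F_{1/2}(\boldsymbol u)|\le\rho_+^k/\sigma.\tag{A.3}$$
Also, $F_{1/2}$ is positive on this cube, since it is real, nonzero, and equal to $1$ at the origin.

*Step 3: the alternative density.* Let $h=\{2\rho_+^k/(\sigma L)\}^{1/\alpha}$ and $C_1=4e/r_0^2$. For large $T_0$, we have $2h\le\min(\sigma/2,r_0/r_1,1/C_1)$. Define
$$v_j(s)=\frac{(1-|s-x_j|/h)_+-\mu_j}{1-\mu_j},\qquad\mu_j=\int_0^1(1-|s-x_j|/h)_+ds\le h.$$
These functions satisfy
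$$v_j(x_j)=1,\quad-2h\le v_j\le1,\quad\int v_j=0,\quad\int v_j^2\le4h,\quad|v_j(s)-v_j(s')|\le2\Big(\frac{|s-s'|}h\Big)^\alpha.$$

Put $f_1(\boldsymbol s)=F_{1/2}(v_1(s_1),\dots,v_d(s_d))$. This function is positive, has integral $F_{1/2}(\boldsymbol 0)=1$, and satisfies A2 by (A.3). Its polynomial in A3 is
$$M_{\boldsymbol g}(z)=F_{1/2}(zt_1,\dots,zt_d),\qquad t_j=\int v_jg_j\in[-2h,1].$$
If $z\in D$, then $zt_j\in D$. For $t_j\ge0$ this follows from convexity, and for $t_j<0$ from $|zt_j|<2hr_1\le r_0$. Hence $f_1\in\mathcal F_d$ by (A.2). The uniform density $f_0\equiv1$ also belongs to $\mathcal F_d$.

Since $\rho_-^k\ge(\varepsilon/d)e^{\delta T}$, for large $T_0$,
$$\log f_1(\boldsymbol x)=N\log\{1+q(1)^k/2\}\ge\frac{N\rho_-^k}3\ge\frac{\kappa_1e^{\delta T}}{6k}\varepsilon>2\varepsilon.\tag{A.4}$$

*Step 4: the divergence.* Let $P=(1+q^k/2)^N$. Its coefficients satisfy $P_r=0$ for $0<r<k$. By Schwarz's lemma, $|q(z)|\le|z|/r_0$ for $|z|\le r_0$. For $k\le r\le m$, it follows that $|P|\le e^{Nr/(2m)}\le e^{r/2}$ on the circle of radius $r_0(r/m)^{1/k}$. Cauchy's estimate gives
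$$P_r^2\le(e/r_0^2)^r(d/r)^{2r/k}.$$
The products $\prod_{j\in S}v_j(s_j)$ are orthogonal. By (A.1) and $\binom dr\ge(d/r)^r$,
$$\chi^2:=\int(f_1-1)^2\le\sum_{r=k}^m\frac{P_r^2(4h)^r}{\binom dr}\le\sum_{r=k}^m(C_1h)^r\Big(\frac rd\Big)^{r(1-2/k)}\le2(C_1h)^k\Big(\frac kd\Big)^{k-2}.$$
The last step uses $C_1h\le1/2$, $m\le d/e$, and the fact that $(r/d)^r$ decreases for $r\le d/e$.

*Step 5: conclusion.* By (A.4), an $\varepsilon$-accurate estimator distinguishes $f_0$ from $f_1$ with both error probabilities at most $0.05$. The two sample laws then have total variation distance at least $0.9$. This distance is at most $\frac12\{(1+\chi^2)^n-1\}^{1/2}$, so $n\chi^2\ge1$. Therefore
$$\log n\ge(k-2)\log d+\frac{k^2(\log R-\delta)}\alpha-O(k\log k),$$
where the implied constant depends only on $(\delta,D,\alpha,L)$. Choosing first $\delta$ small and then $T_0$ large makes the right side at least $(1-\gamma)\Lambda$. □

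## Appendix A.4. Linear estimators

**Proof of Theorem 3** Let $\theta=\min\{1/(2r_1),L/(4\pi)\}$. For $\boldsymbol\xi\in\{-1,1\}^d$, define
$$f_{\boldsymbol\xi}(\boldsymbol s)=\prod_j\{1+\theta\xi_j\cos2\pi(s_j-x_j)\}.$$
These densities satisfy A2. They satisfy A3 because $M_{\boldsymbol g}(z)=\prod_j(1+\theta zt_j)$ with $|t_j|\le1$. Their average over $\boldsymbol\xi$ is $f_0\equiv1$.

Put $\lambda=(\sqrt{1+\theta}+\sqrt{1-\theta})/2<1$ and $v=\lambda^{2d/3}$. The average of $\sqrt{f_{\boldsymbol\xi}(\boldsymbol x)}$ is $\lambda^d$. By Markov's inequality, $f_{\boldsymbol\xi}(\boldsymbol x)\le v$ except for a fraction at most $v$ of the sign vectors.

Fix $\boldsymbol\xi$ with $f_{\boldsymbol\xi}(\boldsymbol x)\le v$. Write $W_i=W(\boldsymbol X_i)$ and $t=ne^\varepsilon v$. Accuracy gives $P_{\boldsymbol\xi}[0\le\sum_iW_i\le t]\ge0.95$. Let $(W_i')$ be an independent copy of $(W_i)$. Lévy's inequality for independent symmetric variables gives
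$$P_{\boldsymbol\xi}\Big[\max_i|W_i-W_i'|>t\Big]\le2P_{\boldsymbol\xi}\Big[\Big|\sum_i(W_i-W_i')\Big|>t\Big]\le0.2.$$
By independence, $nP_{\boldsymbol\xi}[|W_1-W_1'|>t]\le-\log0.8<1/4$. If $\mu$ is a median of $W_1$, the symmetrization inequality yields $nP_{\boldsymbol\xi}[|W_1-\mu|>t]\le1/2$.

With positive probability, therefore, all $W_i$ are within $t$ of $\mu$ and their mean lies in $[0,t]$. Hence $|\mu|\le2t$, and $nP_{\boldsymbol\xi}[|W_1|>3t]\le1/2$. Averaging over all $\boldsymbol\xi$ gives
$$nP_{f_0}[|W_1|>3t]\le1/2+nv.$$

On the other hand, accuracy under $f_0$ forces $\max_iW_i\ge e^{-\varepsilon}$ with probability at least $0.95$. Hence $nP_{f_0}[W_1\ge e^{-\varepsilon}]\ge0.95$. If $n<e^{-2\varepsilon}/(3v)$, then $3t<e^{-\varepsilon}$ and $nv<1/3$, which gives the contradiction $0.95\le5/6$. The theorem follows with $c=-(2/3)\log\lambda$. □

## Appendix A.5. Global errors

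**Proof of Theorem 4** (i) Take $h$, $p$, and a sample size $n_0$ from the proof of Theorem 1(ii), with tolerance $\varepsilon/4$. Divide $[0,1]^d$ into $H^d$ equal cubes, where $H=\lceil(4Ld/\varepsilon)^{1/\alpha}\rceil$. On each cube, $\log f$ varies by at most $\varepsilon/4$.

Let $m$ be the least odd integer not below $2.5(d\log H+3)$, and form $m$ disjoint subsamples of size $n_0$. Assign to each cube the median of the $m$ estimates (2) at its centre. Define $\widetilde f$ by normalizing this positive step function.

By Hoeffding's inequality, each median has logarithmic error above $\varepsilon/4$ with probability at most $e^{-2(0.45)^2m}\le e^{-3}H^{-d}$. Thus, with probability at least $0.95$, the step function has logarithmic error at most $\varepsilon/2$ everywhere. Normalization adds at most $\varepsilon/2$. Finally, $\log(mn_0)=\Lambda+O(\log d+T)$.

(ii) Put $\Gamma=\max(8,2r_1)$ and
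$$k=\Big\lfloor\frac T{2\log(2\Gamma^2)}\Big\rfloor,\qquad\theta=\Gamma^{-k},\qquad N=\Big\lfloor\frac dk\Big\rfloor,\qquad H=\Big\lfloor\Big(\frac L{4\pi\theta}\Big)^{1/\alpha}\Big\rfloor.$$
For large $T_1$, we have $k\ge2$, $H\ge8$, and $N\ge d/(2k)$.

Choose $N$ disjoint blocks $A$ of $k$ coordinates, and divide each $[0,1]^A$ into $H^k$ equal cubes $Q$. Given signs $\xi_{A,Q}$, define
$$f_{\boldsymbol\xi}=\prod_A(1+\theta\Phi_A),\qquad\Phi_A(\boldsymbol s_A)=\xi_{A,Q}\prod_{j\in A}\sin(2\pi Hs_j)\quad\text{on }Q.$$
Each $\Phi_A$ is bounded by $1$. In each coordinate it is $2\pi H$-Lipschitz and has integral zero. Hence $f_{\boldsymbol\xi}$ is a density, and A2 follows from $4\pi\theta H^\alpha\le L$. Each block contributes a factor $1+\theta z^kt_A$, with $|t_A|\le1$, to $M_{\boldsymbol g}(z)$. So A3 follows from $\theta r_1^k<1$. The condition of Proposition 5(ii) holds because $8^k\theta\le1$.

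By the Varshamov–Gilbert lemma (Tsybakov (2009, Lemma 2.9)), there are at least $2^{NH^k/8}$ sign vectors with pairwise Hamming distance at least $NH^k/8$. Since $(\sqrt{1+y}-\sqrt{1-y})^2\ge y^2$, any two of them satisfy
$$\int\sqrt{f_{\boldsymbol\xi}f_{\boldsymbol\xi'}}\le\exp\Big(-\frac{N\theta^22^{-k}}{16}\Big)\le\exp\Big(-\frac{\varepsilon e^{T/2}}{32k}\Big)\le e^{-3\varepsilon}$$
for large $T_1$. Thus $TV(f_{\boldsymbol\xi},f_{\boldsymbol\xi'})\ge1-e^{-3\varepsilon}>2\varepsilon$, and the estimator identifies $\boldsymbol\xi$ with probability at least $0.95$.

We also have $\int f_{\boldsymbol\xi}\log f_{\boldsymbol\xi}\le N\theta^2\le N$. Fano's inequality gives
$$0.95\,(NH^k/8)\log2\le nN+\log2.$$
Hence $n\ge0.08H^k-1$. Since $\log H\ge(k/\alpha)\log\Gamma-C$, we obtain $\log n\ge cT^2$. □

## Appendix A.6. Proof of Proposition 5

Both parts use known techniques: contraction of a complex cone (cf. Rugh (2010)) and a polymer expansion (cf. Kotecký and Preiss (1986)).

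(i) Choose $\vartheta\in(0,\pi/4]$ with $(1-1/\Gamma)\tan\vartheta<\vartheta$. Call a complex function $u$ *good* if $0<\sup|u|\le2\Gamma\inf|u|$ and, after multiplication by a constant of modulus one, $|\arg u|\le\vartheta$.

Let $u$ be good and normalized in this way. Let $1\le\psi\le\Gamma$, and let $\nu$ be within $\eta$ of a probability measure $\mu$. Put
$$u^0(y)=\int u(s)\psi(s,y)\mu(ds),\qquad u^+(y)=\int u(s)\psi(s,y)\nu(ds),\qquad I=\int|u|d\mu.$$
Then $I/\sqrt2\le\operatorname{Re}u^0\le|u^0|\le\Gamma I$.

Moreover, $\tan\arg u^0(y)$ is the mean of $\tan\arg u$ under the probability measure proportional to $\psi(\cdot,y)\operatorname{Re}u\,d\mu$. All these measures dominate $1/\Gamma$ times the probability measure proportional to $\operatorname{Re}u\,d\mu$. Hence the oscillation of $\arg u^0$ is at most $2(1-1/\Gamma)\tan\vartheta<2\vartheta$.

Thus $u^0$ satisfies both requirements with a margin depending only on $\Gamma$. Since $|u^+-u^0|\le2\eta\Gamma^2I\le3\eta\Gamma^2|u^0|$, the function $u^+$ is good for small $\eta=\eta(\Gamma)$. Start from $u\equiv1$ and integrate the variables in order, using $\psi\equiv1$ at the last step. The result is nonzero.

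(ii) Take $\eta=e^{-2\Gamma}/3$. Then $\int e^{V_j}d\nu_j\ne0$, and $\widetilde\nu_j=e^{V_j}\nu_j/\int e^{V_j}d\nu_j$ has mass $1$ and total variation norm at most $2$. Let $\widetilde\nu$ be the product of these measures. For $|A|\ge2$, write $u_A=e^{V_A}-1$ and $w_A=4^{|A|}\|u_A\|_\infty$.

Call a family $\mathcal E$ of such sets connected if its intersection graph is connected. Let $S_r$ be the maximum over $j$ of $1+\sum_{\mathcal E}\prod_{A\in\mathcal E}w_A$, where the sum runs over connected families with at most $r$ members that cover $j$.

From such a family, remove the sets containing $j$. Each remaining component has at most $r-1$ members and covers some $l\in A\setminus\{j\}$ for a removed set $A$. Distinct components give distinct pairs $(A,l)$. Consequently,
$$S_r\le\max_j\prod_{A\ni j}(1+w_AS_{r-1}^{|A|-1}).$$
We have $S_0=1$, and $S_{r-1}\le2$ implies $S_r\le e^{1/2}<2$. So the sum over all nonempty connected families covering $j$ is at most $1$.

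For $J\subset\{1,\dots,m\}$, let $Z_J=\int\prod_{A\subset J}(1+u_A)d\widetilde\nu$, with $Z_\emptyset=1$. We show by induction on $|J|$ that $|Z_J|\ge|Z_{J\setminus\{j\}}|/2$ for $j\in J$. Expanding the product and isolating the component that covers $j$ gives
$$Z_J=Z_{J\setminus\{j\}}+\sum_{\mathcal E}Z_{J\setminus\cup\mathcal E}\int\prod_{A\in\mathcal E}u_A\,d\widetilde\nu,$$
where $\mathcal E$ runs over connected families of subsets of $J$ covering $j$. The integral has modulus at most $2^{|\cup\mathcal E|}\prod_{A\in\mathcal E}\|u_A\|_\infty$. By induction, $|Z_{J\setminus\cup\mathcal E}|\le2^{|\cup\mathcal E|-1}|Z_{J\setminus\{j\}}|$. The sum therefore has modulus at most $|Z_{J\setminus\{j\}}|/2$. This completes the induction, and $|Z_{\{1,\dots,m\}}|\ge2^{-m}>0$. □
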